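# BACKFITTING VERSUS PROFILING IN NON-CONCAVE CRITERION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Backfitting and profiling are known to be asymptotically equivalent when the best nuisance value is unique at each value of the covariate. We consider smooth criterion functions for which the best value switches transversally between two local maxima. Maximizing the profile criterion is then slower than backfitting by a power of the sample size, under the following restrictions. The nuisance function is scalar and is estimated by kernel smoothing from the same sample, with a bandwidth $h$ in stated ranges. The population criterion has $s>3d/2$ derivatives in a $d$-dimensional covariate, the estimators are computed near the true parameter, and density and non-degeneracy conditions hold. If the conditional score jumps at the switch, backfitting is asymptotically normal and attains the local minimax rate $n^{-s/(2s+1)}$, while the profile maximizer has a cube root limit. If the score does not jump, as in correctly specified modal regression, undersmoothed backfitting is root-$n$ consistent, but the profile maximizer has a Chernoff-type limit at the rate $n^{-1/2}h^{-d/6}$. Solving the profile score equation recovers the rates of backfitting.

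*Key words and phrases:* Backfitting, cube root asymptotics, kernel estimation, $k$-means, minimax rate, modal regression, non-concave criterion, profile methods, semiparametric estimation.

## 1. Introduction

Suppose that a parameter $\beta_0$ and a nuisance function $\theta_0(\cdot)$ jointly maximize the expectation of a criterion function. Van Keilegom and Carroll (2007) showed that backfitting and profiling then have the same root-$n$ limit, even for non-smooth criteria, and that only backfitting needs undersmoothing. They assumed that the best nuisance value is unique at each value of the covariate. This paper compares the methods when that assumption fails.

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$. The criterion is $\mathcal L(Y,\beta,\theta)$, with $\beta\in\mathbb R^q$ and $\theta$ in a set $T\subset\mathbb R$ that is either a compact interval or finite. To avoid boundary effects we use a smooth, compactly supported weight $w\ge0$. The parameter $\beta_0$ maximizes

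$$Q(\beta)=\int w(x)\max_{\theta\in T}M(x,\beta,\theta)\,dx,\qquad M(x,\beta,\theta)=f(x)E\{\mathcal L(Y,\beta,\theta)|X=x\}. \tag{1}$$

Write $\theta_0(x,\beta)$ for the smallest maximizer of $M(x,\beta,\cdot)$.

Without concavity, $M(x,\beta,\cdot)$ may have several local maxima, and the highest one may change with $x$. The function $\theta_0(\cdot,\beta)$ then jumps across a hypersurface of ties. A transversal tie survives small perturbations of the distribution, so this is not an exceptional case. One example is partially linear modal regression when the more common of two subpopulations changes with $x$. Another is $k$-means clustering of a regression function, where $\theta(x)$ is a cluster label.

For a kernel $K$, put $K_h(u)=h^{-d}K(u/h)$, and let $\widehat\theta(x,\beta)$ be the smallest maximizer in $\theta$ of

$$\widehat M(x,\beta,\theta)=n^{-1}\sum_{i=1}^nK_h(X_i-x)\mathcal L(Y_i,\beta,\theta). \tag{2}$$

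Subscripts $\beta$ and $\theta$ denote partial derivatives. The backfitting estimator $\widehat\beta_{BF}$ minimizes the norm of

$$n^{-1}\sum_{i=1}^nw(X_i)\mathcal L_\beta\{Y_i,\beta,\widehat\theta(X_i,\beta)\}. \tag{3}$$

Profiling has two forms. The profile maximizer $\widehat\beta_{PM}$, as in Severini and Wong (1992), maximizes

$$Q_n(\beta)=n^{-1}\sum_{i=1}^nw(X_i)\mathcal L\{Y_i,\beta,\widehat\theta(X_i,\beta)\}. \tag{4}$$

The profile score estimator $\widehat\beta_{PS}$, as in Van Keilegom and Carroll (2007), minimizes the norm of

$$n^{-1}\sum_{i=1}^nw(X_i)\big[\mathcal L_\beta\{Y_i,\beta,\widehat\theta(X_i,\beta)\}+\mathcal L_\theta\{Y_i,\beta,\widehat\theta(X_i,\beta)\}\widehat\theta_\beta(X_i,\beta)\big]. \tag{5}$$

Here $\widehat\theta_\beta$ is the derivative of the selected local maximizer. For a smooth criterion without ties, (5) is the gradient of (4) and the two forms agree. With ties, (4) has jumps that (5) ignores.

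Earlier comparisons favor profiling, because it needs no undersmoothing (Speckman (1988), Opsomer and Ruppert (1999)) or has a smaller variance (Hu, Wang and Carroll (2004)). We show that with ties the profile maximizer is the worse estimator. The size of the loss depends on whether the conditional mean of $\mathcal L_\beta$ jumps at the ties. For a scalar covariate and two derivatives, the rates under the conditions of Section 2 are as follows.

| | Backfitting, suitable $h$ | Profile maximizer, $h\propto n^{-1/5}$ |
|---|---|---|
| No ties (known) | $n^{-1/2}$ | $n^{-1/2}$ |
| Ties, no score jump | $n^{-1/2}$ | $n^{-7/15}$ |
| Ties, score jump | $n^{-2/5}$, minimax | $n^{-1/3}$ |

The last row builds on two known mechanisms. Cube root limits are due to Kim and Pollard (1990). They were found for decision stumps by Bühlmann and Yu (2002) and Banerjee and McKeague (2007), and for non-smooth semiparametric criteria by Delsol and Van Keilegom (2020). The rate $n^{-s/(2s+1)}$ appears in Horowitz (1992) and, for integrals over level sets, in Qiao (2021), Chen, Chen and Gao (2025) and Chen and Gao (2026). The last of these papers also proves its optimality for those integrals. We show that the two mechanisms separate the standard estimators for a general smooth criterion, and that the lower bound holds locally at every regular distribution with a score jump.

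The middle row appears to be a new phenomenon. The model may be correctly specified, the criterion infinitely differentiable and the bandwidth optimal, and yet the profile maximizer is not root-$n$ consistent. The loss comes from the estimation error in the nuisance function, to which profiling is ordinarily insensitive.

Section 2 states the results, and Section 3 applies them to the two examples. Appendix A contains the conditions and the proofs for the estimating equations. Appendix B treats the profile maximizer.

## 2. Main Results

Conditions (C1)–(C6) are listed in Appendix A. In brief, (C1)–(C4) require a bounded smooth criterion, $s>3d/2$ derivatives of $M$ in $x$, transversal ties between at most two non-degenerate maxima, and a negative definite Hessian of $Q$. Condition (C5) requires a kernel of order $s$ and

$$h=c_hn^{-a},\qquad c_h>0,\qquad 1/(3s)<a<1/(3d).$$

Condition (C6) is a Lipschitz condition in $x$ on the log density.

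The theory is local. Each estimator is optimized, to within $1/n$, over a small fixed closed ball $\mathcal B$ around $\beta_0$. An omitted argument $\beta$ means $\beta_0$. When $T$ is finite, all terms containing a derivative in $\theta$ are zero.

Let $S$ be the set of $x$ at which $M(x,\beta_0,\cdot)$ has two maximizers. Near $S$ these extend to local maximizers $\theta_1(x,\beta)<\theta_2(x,\beta)$. Define

$$D(x,y,\beta)=\mathcal L\{y,\beta,\theta_2(x,\beta)\}-\mathcal L\{y,\beta,\theta_1(x,\beta)\},$$

$$g(x,\beta)=f(x)E\{D(x,Y,\beta)|X=x\},\qquad v=\frac{\partial g}{\partial\beta},\qquad \tau^2(x)=f(x)E\{D^2(x,Y)|X=x\}.$$

By the envelope theorem, $v$ is the jump of $M_\beta$ across $S$. We say that *the score jumps* if $wv\neq0$ somewhere on $S$.

Let $\nabla$ denote the gradient in $x$. Let $\lambda$ be surface measure on $S$ divided by $\|\nabla g\|$, where surface measure is counting measure if $d=1$. The Hessian of $Q$ at $\beta_0$ is

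$$\mathcal G=\int w\big(M_{\beta\beta}-M_{\beta\theta}M_{\beta\theta}^T/M_{\theta\theta}\big)\,dx+\int_Sw\,vv^T\,d\lambda, \tag{6}$$

with the first integrand evaluated at $\theta_0(x)$. The surface term is analogous to that of Pollard (1982) for $k$-means. Put

$$\Sigma=\mathrm{cov}\big[w(X)\{\mathcal L_\beta+\mathcal L_\theta\,\theta_{0\beta}(X)\}\big],\qquad \Sigma_S=R_K\int_S\frac{w^2\tau^2\,vv^T}{\|\nabla g\|}\,d\lambda,$$

where the derivatives of $\mathcal L$ are evaluated at $\{Y,\beta_0,\theta_0(X)\}$, and $R_K$ is the integral of the square of a one-dimensional marginal of $K$. Finally, write $E\widehat M=M+h^sB+o(h^s)$, and let

$$B_0=\int w\,\theta_{0\beta}\,B_\theta(x,\beta_0,\theta_0)\,dx,\qquad B_S=\int_Swv\,\{B(x,\beta_0,\theta_2)-B(x,\beta_0,\theta_1)\}\,d\lambda.$$

**Theorem 2.1.** *Assume* (C1)–(C5).

(i) *If the score does not jump, then* $n^{1/2}(\widehat\beta_{PS}-\beta_0)\xrightarrow{d}\mathrm{Normal}(0,\mathcal G^{-1}\Sigma\mathcal G^{-1})$. *The same holds for $\widehat\beta_{BF}$ if $nh^{2s}\to0$.*

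(ii) *If the score jumps and $(nh^{2s+1})^{1/2}\to c_0<\infty$, then $\Sigma_S\ne0$ and*

$$(nh)^{1/2}(\widehat\beta_{BF}-\beta_0)\xrightarrow{d}\mathrm{Normal}\{-c_0\mathcal G^{-1}(B_S+B_0),\ \mathcal G^{-1}\Sigma_S\mathcal G^{-1}\}.$$

*The same holds for $\widehat\beta_{PS}$ with $B_0$ omitted.*

The slower rate in (ii) cannot be avoided. Let $P$ be the law of $(X,Y)$. Let $\mathcal P(\eta)$ consist of the laws $P'$ with the same marginal for $X$ and $|dP'/dP-1|\le\eta$, whose population criterion satisfies (C2) and differs from $M$ by at most $\eta$ in each derivative named there. Let $\beta(P')$ maximize (1) over $\mathcal B$ under $P'$.

**Theorem 2.2.** *Assume* (C1)–(C6), *and suppose that the score jumps. For every small $\eta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P'\in\mathcal P(\eta)}P'\big\{\|\widetilde\beta-\beta(P')\|\ge cn^{-s/(2s+1)}\big\}\ge1/4,$$

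*where the infimum is over all estimators. If $a=1/(2s+1)$, then $\widehat\beta_{BF}-\beta(P')=O_{P'}(n^{-s/(2s+1)})$ uniformly over $\mathcal P(\eta)$.*

We turn to the profile maximizer. Let $\gamma$ be a seminorm on $\mathbb R^q$ that is a mixture of functions $t\mapsto|c^Tt|$. Let $\mathbb Z_\gamma$ be the continuous centered Gaussian process with $\mathbb Z_\gamma(0)=0$ and $E\{\mathbb Z_\gamma(t)-\mathbb Z_\gamma(t')\}^2=\gamma(t-t')$. Define

$$\mathbb T(\gamma)=\arg\max_t\{\mathbb Z_\gamma(t)+t^T\mathcal Gt/2\}.$$

This variable is almost surely non-zero unless $\gamma\equiv0$. For $q=1$ it is $\{4\gamma(1)/\mathcal G^2\}^{1/3}$ times a Chernoff variable.

**Theorem 2.3.** *Assume* (C1)–(C5). *Then*

$$n^{1/3}(\widehat\beta_{PM}-\beta_0)\xrightarrow{d}\mathbb T(\gamma_1),\qquad\gamma_1(t)=\int_Sw^2\tau^2\,|v^Tt|\,d\lambda.$$

*The limit is non-zero if and only if the score jumps. It is unchanged if the true $\theta_0(x,\beta)$ replaces $\widehat\theta(x,\beta)$ in* (4).

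When $v=0$ on $S$, the true boundary does not move with $\beta$ to first order, but the estimated boundary does. To describe its velocity, put, for $x\in S$,

$$W(x,y)=D_\beta(x,y)-\dot v(x)D(x,y),\qquad \widehat W(x)=n^{-1}\sum_{i=1}^nK_h(X_i-x)W(x,Y_i),$$

where $\dot v$ is the derivative of $v$ along the vector $\nabla g/\|\nabla g\|^2$. If $a\ge1/(2s+d)$ and (C6) holds, then $(nh^d)^{1/2}\widehat W(x)$ converges in law to a normal vector $\Xi(x)$ with covariance

$$\Omega(x)=f(x)E\{W(x,Y)W^T(x,Y)|X=x\}\int K^2.$$

Its mean is $\lim(nh^d)^{1/2}E\widehat W(x)$, which is zero if $a>1/(2s+d)$. Define

$$\gamma_2(t)=\int_Sw^2\tau^2\,|\Xi^Tt|\,d\lambda\quad(d=1),\qquad\gamma_2(t)=\int_Sw^2\tau^2\,E|\Xi^Tt|\,d\lambda\quad(d\ge2).$$

For $d=1$ the integral is a finite sum, the $\Xi(x)$ are independent, and $\mathbb Z_{\gamma_2}$ is drawn conditionally on them.

**Theorem 2.4.** *Assume* (C1)–(C6), *with $v=0$ on $S$ and $1/(2s+d)\le a<3/(11d)$. Then*

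$$n^{1/2}h^{d/6}(\widehat\beta_{PM}-\beta_0)\xrightarrow{d}\mathbb T(\gamma_2).$$

*If $w\Omega\neq0$ somewhere on $S$, then $n^{1/2}\|\widehat\beta_{PM}-\beta_0\|\to\infty$ in probability.*

The range of $a$ includes $1/(2s+d)$, the usual choice for estimating $\theta_0$. We do not claim that its upper end is sharp.

The rate has a simple explanation. A change of size $\delta$ in $\beta$ moves the estimated boundary by about $\delta(nh^d)^{-1/2}$. Each observation that it passes changes (4) by an amount with mean nearly zero and variance of order $n^{-2}$. The resulting random walk balances the drift $\delta^2$ at $\delta=n^{-1/2}h^{-d/6}$.

Inference by backfitting does not require knowing whether the score jumps. Obtain $\widehat{\mathcal G}$ and $\widehat\Sigma_S$ by substituting $(\widehat M,\widehat\beta_{BF})$ for $(M,\beta_0)$, also in $S$ and $D$, and estimating $\tau^2(x)$ by $n^{-1}\sum_iK_h(X_i-x)\widehat D^2(x,Y_i)$. Let $\widehat\Sigma$ be the sample second moment of the terms of (5) at $\widehat\beta_{BF}$. Put

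$$\widehat\Gamma=\widehat{\mathcal G}^{-1}(\widehat\Sigma+h^{-1}\widehat\Sigma_S)\widehat{\mathcal G}^{-1}.$$

**Corollary 2.5.** *Assume* (C1)–(C5) *and $nh^{2s}\to0$. Let $c\in\mathbb R^q$ be such that $c^T\widehat\beta_{BF}$ has a positive limiting variance in the applicable part of Theorem 2.1. Then*

$$n^{1/2}c^T(\widehat\beta_{BF}-\beta_0)/(c^T\widehat\Gamma c)^{1/2}\xrightarrow{d}\mathrm{Normal}(0,1).$$

*If the score jumps, any interval of length $O_P(n^{-1/2})$ centered at $c^T\widehat\beta_{BF}$ has coverage tending to zero.*

## 3. Applications

The first example has ties without a score jump. In the second the score jumps at every tie.

### 3.1. Partially linear modal regression

Let $Y=(\mathcal Y,Z)$ and

$$\mathcal Y=Z^T\beta_0+\mathcal U,$$

where $Z$ is bounded and independent of $\mathcal U$ given $X$. With $\phi$ the standard normal density, take

$$\mathcal L(Y,\beta,\theta)=\phi(\mathcal Y-Z^T\beta-\theta).$$

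This is the modal regression criterion of Yao and Li (2014) with a fixed scale. Put $m(x,\theta)=E\{\phi(\mathcal U-\theta)|X=x\}$. Then

$$M(x,\beta,\theta)=f(x)E[m\{x,\theta+Z^T(\beta-\beta_0)\}|X=x]\le f(x)\sup_{\theta'}m(x,\theta').$$

Hence the true slope maximizes $Q$, provided $T$ contains the maximizers of $m(x,\cdot)$.

At $\beta_0$ we have $M_\beta=E(Z|X=x)M_\theta$, which vanishes at both local maxima. Thus $v\equiv0$. Differentiating again gives $\theta_{j\beta}=-E(Z|X=x)$ and

$$\mathcal G=E[w(X)m_{\theta\theta}\{X,\theta_0(X)\}\mathrm{cov}(Z|X)],$$

$$W=-\{Z-E(Z|X=x)\}\{\phi'(\mathcal U-\theta_2)-\phi'(\mathcal U-\theta_1)\}.$$

For a concrete case, suppose that given $X=x$, $\mathcal U$ is Normal$(c,1)$ with probability $\pi(x)$ and Normal$(-c,1)$ otherwise. Let $c>\sqrt2$ and $T=[-c-1,c+1]$. Assume that $\mathrm{logit}\,\pi$ and the log density of $(X,Z)$ have $s$ bounded continuous derivatives in $x$ near the support of $w$, and that $\mathrm{cov}(Z|X)$ is positive definite. Assume also that $\pi=1/2$ at some point where $w>0$, and that $\nabla\pi\ne0$ wherever $\pi=1/2$.

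The derivative of $2\log m$ in $\theta$ is

$$-\theta+c\tanh\{(c\theta+\mathrm{logit}\,\pi)/2\}.$$

For $\pi\ge1/2$ this is strictly concave on $(0,\infty)$ and has exactly one zero there, with negative slope. Also $m(x,\theta)>m(x,-\theta)$ for $\theta>0$ when $\pi>1/2$. By symmetry $S=\{\pi=1/2\}$, and on $S$ the gradient $\nabla g$ is a non-zero multiple of $\nabla\pi$. Conditions (C1)–(C4) and (C6) follow, and $\Omega$ is positive definite.

Take $d=1$ and $s=2$. Backfitting is root-$n$ normal for $1/4<a<1/3$. The profile maximizer is not root-$n$ consistent for any $1/5\le a<3/11$, and its exact rate at $a=1/5$ is $n^{-7/15}$.

### 3.2. Clustering a regression function

Let $Y$ be bounded, $\mu(x)=E(Y|X=x)$, $T=\{1,\ldots,k\}$ with $k\ge2$, and

$$\mathcal L(Y,\beta,\theta)=2Y\beta_\theta-\beta_\theta^2,\qquad\beta=(\beta_1,\ldots,\beta_k)^T.$$

Then $\beta_0$ minimizes $E[w(X)\min_j\{\mu(X)-\beta_j\}^2]$. Its components are the mean risks in an optimal division of the population into $k$ risk groups.

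Suppose that $\beta_{01}<\cdots<\beta_{0k}$, with spacings $l_j$ and midpoints $m_j$. The ties are the level sets $\{\mu=m_j\}$. Near the $j$th one, $g=2l_jf(\mu-m_j)$. On it,

$$v=-l_jf\,(e_j+e_{j+1}),\qquad\tau^2=4l_j^2f\,\mathrm{var}(Y|X=x),$$

where $e_j$ is the $j$th unit vector.

Conditions (C1)–(C3) hold if $f>0$ and $\mu$ have $s$ continuous derivatives, $\mathrm{var}(Y|X=x)$ is continuous and positive, and $\nabla\mu\ne0$ on these level sets. Under (C4) every group has positive weight. If $\{w>0\}$ is connected, it therefore contains a tie, and the score jumps.

The profile maximizer thus converges at the rate $n^{-1/3}$, while backfitting attains $n^{-s/(2s+1)}$. The latter rate is locally minimax under (C6), which holds for a binary response with $0<\mu<1$.

If $Y$ is an unbiased pseudo-outcome for a treatment effect, this is a scalar version of causal $k$-means. Kim, Kim and Kennedy (2024) obtain root-$n$ normality for that problem under margin and separation conditions. The present example concerns the case in which $\mu(X)$ has a positive density at the cluster boundaries.

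## Appendix A. Proofs for Backfitting

Let $O$ be a bounded open set containing the support of $w$.

(C1) $\mathcal L$ and each of its partial derivatives in $(\beta,\theta)$, of every order, are bounded uniformly in $y$ on $\mathcal B\times T$.

(C2) On $O$, $f$ is continuous and positive. For an integer $s>3d/2$, the function $M$ and its $(\beta,\theta)$-derivatives up to order five have jointly continuous $x$-derivatives of orders $0,\ldots,s$.

(C3) For $x\in O$, $M(x,\beta_0,\cdot)$ has at most two maximizers. If $T$ is an interval, they are interior and $M_{\theta\theta}<0$ at them. On $S$, $\nabla g\neq0$ and $\tau^2>0$, and $\tau^2$ is continuous near $S$.

(C4) $\beta_0$ maximizes $Q$ locally, $\mathcal G$ is negative definite, and the radius of $\mathcal B$ is sufficiently small.

(C5) $K$ is infinitely differentiable, radially symmetric and supported in the unit ball. It integrates to one, and its moments of orders $1,\ldots,s-1$ vanish. The bandwidth is $h=c_hn^{-a}$ with $1/(3s)<a<1/(3d)$.

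(C6) $(X,Y)$ has a density $p$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure, and $f$ and the conditional laws are those given by $p$. For $x,x'\in O$, $p(x,y)\le p(x',y)\exp\{\Lambda(y)\|x-x'\|\}$, where $E\Lambda^2(Y)<\infty$.

Condition (C1) is stronger than the smoothness assumed by Van Keilegom and Carroll (2007). It ensures that the irregular behavior is due to the ties alone. Condition (C3) replaces their uniqueness assumption and excludes triple ties. Condition (C6) is used only for Theorems 2.2 and 2.4.

Throughout, $x$ is restricted to a compact neighborhood in $O$ of the support of $w$, and $C$ is a generic constant. We write $P_n$ for the empirical measure and $b=\beta-\beta_0$. In $P\varphi$, a random function $\varphi$ is held fixed. Put

$$\sigma=(nh^d)^{-1/2},\qquad r=(h^s+\sigma)\log n.$$

By (C5), $n^{1/3}r$ and $n^{-1/3}/h$ tend to zero at polynomial rates. We fix $\epsilon>0$, sufficiently small in terms of $a$, $s$ and $d$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

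For a function $N(x,\beta,\theta)$, let $|N|_x$ be the supremum over $\mathcal B\times T$ of its absolute $(\beta,\theta)$-derivatives of orders $0,\ldots,5$. Let $|N|_\infty=\sup_x|N|_x$.

*Coordinates near the ties.* Let $\Phi(z,u)$ be the flow of $\nabla g/\|\nabla g\|^2$ started at $z\in S$. On a tube $U=\{|u|<\bar u\}$ we have $g\{\Phi(z,u)\}=u$ and $dx=J(z,u)\,du\,\lambda(dz)$, where $J=1+O(|u|)$. Indicators involving $g$ or its perturbations are restricted to $U$.

Call $G$ *admissible* if $|G-g|\le\bar u/2$ and the Lipschitz constant $\mathrm{Lip}(G-g)$ in $u$ is at most $1/2$. Then $G$ increases along each flow line with slope at least $1/2$. Its unique zero on that line is

$$u_G(z)=-(G-g)(z)+O\{\|G-g\|_\infty\mathrm{Lip}(G-g)\}. \tag{7}$$

A cube $A$ of side $\ell\le1$ projects onto a part of $S$ of measure $O(\ell^{d-1})$. Therefore

$$\mathrm{Leb}(A\cap\{|G|\le\rho\})\le C\rho\ell^{d-1},\qquad\mathrm{Leb}\{|G|\le\rho\}\le C\rho. \tag{8}$$

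For Lipschitz $\varphi$, integration in $u$ and (7) give

$$\int w\varphi\{I(G>0)-I(g>0)\}dx=\int_Sw\varphi\,(G-g)\,d\lambda+O\big[\|G-g\|_\infty\{\|G-g\|_\infty+\mathrm{Lip}(G-g)\}\big]. \tag{9}$$

If $G$ is continuously differentiable, the surface integral of $w\varphi/\|\nabla G\|$ over $\{G=0\}$ equals

$$\int_S(w\varphi J/\partial_uG)\{z,u_G(z)\}\,\lambda(dz). \tag{10}$$

This is continuous under uniform changes of a continuous $\varphi$ and $C^1$ changes of $G$.

*Branches.* A branch $\theta_j$ is one of $\theta_1,\theta_2$ on $U$, or $\theta_0$ off $U$. If $|N-M|_x$ is small, the implicit function theorem gives corresponding local maximizers $\theta_j^N(x,\beta)$ of $N$. By compactness, every global maximizer is one of them. Put

$$V_j^N=N(x,\beta,\theta_j^N),\qquad g^N=V_2^N-V_1^N,\qquad v^N=\partial_\beta g^N.$$

On $U$, branch 2 is selected exactly when $g^N>0$. We omit the superscript when $N=M$. Differentiation gives

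$$\theta^N_{j\beta}=-N_{\beta\theta}/N_{\theta\theta},\quad\nabla\theta_j^N=-\nabla N_\theta/N_{\theta\theta},\quad\partial_\beta V_j^N=N_\beta,\quad\nabla V_j^N=\nabla N. \tag{11}$$

Hence $\theta_j^N$, $\theta^N_{j\beta}$, $V_j^N$ and the first two $\beta$-derivatives of $V_j^N$ are Lipschitz in $(\beta,N)$ for the norm $|\cdot|_x$. Their $x$-gradients are locally Lipschitz in $(\beta,N,\nabla N)$.

Since the ties form a null set, $Q'(\beta)$ is the integral of $w\,\partial_\beta V_j$ along the selected branch. By (9), $Q'(\beta)=\mathcal Gb+O(\|b\|^2)$, which proves (6). The same formula applies at nearby $\beta$, and (10) shows that $Q''$ is continuous. We take $\mathcal B$ so small that $Q''$ is negative definite on it and each $g(\cdot,\beta)$ is admissible with room to spare.

**Lemma A.1.** *Assume* (C1)–(C4). *Let $\Delta=N-M$ satisfy $|\Delta|_\infty\le Cr$ and $|\nabla\Delta|_\infty\le Cr/h$, where for this lemma $r$ and $h\le1$ are any sequences with $r/h\to0$. On each branch, with $\Delta$ and its derivatives evaluated at $\theta_j$,*

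$$\begin{aligned}\theta_j^N-\theta_j&=-\Delta_\theta/M_{\theta\theta}+O(r^2),\qquad V_j^N-V_j=\Delta+O(r^2),\\ \partial_\beta(V_j^N-V_j)&=\Delta_\beta+\Delta_\theta\theta_{j\beta}+O(r^2).\end{aligned} \tag{12}$$

*Define*

$$R^N(\beta)=\int w\,v(x,\beta)\big[I\{g^N(x,\beta)>0\}-I\{g(x,\beta)>0\}\big]dx,$$

$$\mathcal A(\Delta)=\int_Swv\,\{\Delta(z,\beta_0,\theta_2)-\Delta(z,\beta_0,\theta_1)\}\,d\lambda.$$

*Then $R^N=O(r)$ on $\mathcal B$. For $\|b\|\le Cr$ we have $R^N(\beta)=\mathcal A(\Delta)+O(r^2/h)$, and $R^N(\beta)=O(r^2)$ if the score does not jump.*

**Proof.** Expanding the equation $N_\theta(\theta^N_j)=0$ about $\theta_j$ gives the first formula of (12). Substituting it in $N$ and $N_\beta$ gives the others.

The two indicators differ only where $|g(x,\beta)|\le Cr$, so $R^N=O(r)$ by (8). If $\|b\|\le Cr$, we may replace $v(x,\beta)$ by $v(x)$ at a cost of $O(r^2)$. By (11), both $g^N(\cdot,\beta)$ and $g(\cdot,\beta)$ then differ from $g$ by $O(r)$, with Lipschitz constant $O(r/h)$. Apply (9) to each, subtract, and use (12).

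If $wv=0$ on $S$, then $\|wv\|\le C|g|=O(r)$ wherever the indicators differ. This gives the last claim. $\square$

Let $\mathcal N$ consist of $M$ and of all $N$ such that $|N-M|_\infty\le r$, $|\nabla(N-M)|_\infty\le r/h$, and every derivative of $N$ of total order at most $k_0$ and of order $j$ in $x$ is bounded by $C_0h^{-j}$.

**Lemma A.2.** *Assume* (C1)–(C5). *For suitable constants $k_0$ and $C_0$, the event $\widehat M\in\mathcal N$ is overwhelming. For each cube $A$ of side $h$, $\mathcal N$ has an $n^{-3}$-net for $\sup_{x\in A}|\cdot|_x$ whose log cardinality is $O(n^\epsilon)$.*

**Proof.** The biases of $\widehat M$ and $\nabla\widehat M$ are $O(h^s)$ and $O(h^{s-1})$. Bernstein's inequality on a grid of polynomial size bounds their centered parts by $r/2$ and $r/(2h)$ on an overwhelming event. It also shows that every ball of radius $h$ contains $O(nh^d)$ observations, which gives the bounds on the higher derivatives.

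Rescale $A$ to the unit cube. Each derivative occurring in $|\cdot|_x$ then lies in a fixed ball of $C^{k_0-5}$, in at most $d+q+1$ variables. Such a ball has entropy $O(\rho^{-(d+q+1)/(k_0-5)})$ at radius $\rho$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Take $k_0$ large. $\square$

Let $\psi$ be one of $\mathcal L$, $\mathcal L_\beta$ and $\mathcal L_\beta+\mathcal L_\theta\theta_\beta$. Write $\psi^N_{\beta,\beta'}(x,y)$ for $w(x)\psi$, evaluated at $\beta$ along the branch of $N$ that is selected at $\beta'$. If $N_1,\beta_1,\beta_1'$ are within $\rho$ of $N,\beta,\beta'$, using $|\cdot|_x$ for the functions, then (11) yields

$$\|\psi^N_{\beta,\beta'}-\psi^{N_1}_{\beta_1,\beta_1'}\|\le C\rho+CI\{|g^N(x,\beta')|\le C\rho\}. \tag{13}$$

**Lemma A.3.** *Assume* (C1)–(C5). *Then*

$$\sup_{\beta,\beta'\in\mathcal B}\big\|(P_n-P)(\psi^{\widehat M}_{\beta,\beta'}-\psi^M_{\beta,\beta'})\big\|=o_P(n^{-2/3}).$$

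**Proof.** Replace the sample by a Poisson process of intensity $nP$, keeping the normalization $1/n$. Lemma A.2 still holds. The process has exactly $n$ points with probability of order $n^{-1/2}$, so overwhelming events remain overwhelming for the original sample.

Work with one coordinate of $\psi$, and fix $(\beta,\beta')$ in a grid of mesh $n^{-3}$. Put $\varphi^N=\psi^N_{\beta,\beta'}-\psi^M_{\beta,\beta'}$, redefined as zero where $|N-M|_x>2r$. Cover the support of $w$ by $O(h^{-d})$ grid cubes $A$ of side $h$, and let

$$H_A=(P_n-P)(\varphi^{\widehat M}I_A),\qquad\nu_A=r^2h^d+\mathrm{Leb}(A\cap\{|g(\cdot,\beta')|\le Cr\}).$$

By (13), $P(\varphi^NI_A)^2\le C\nu_A$ for $N\in\mathcal N$. By (8), $\sum_A\nu_A\le Cr$.

Apply Bernstein's inequality to $\varphi^NI_A$ for $N$ in the net of Lemma A.2, and to the corresponding sets $A\cap\{|g^N(\cdot,\beta')|\le Cn^{-3}\}$. On an overwhelming event, each of these sets contains $O(n^\epsilon)$ observations, and (13) then gives

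$$|H_A|\le t_A:=Cn^\epsilon\{(\nu_A/n)^{1/2}+1/n\}.$$

The same counts show that moving from a grid point to any neighboring $(\beta,\beta')$ changes $\sum_AH_A$ by $O(n^\epsilon\sigma^2)$.

The variable $H_A$ depends only on the points within distance $h$ of $A$. The cubes therefore split into $3^d$ families, within each of which the $H_A$ are independent. Truncate $H_A$ at $t_A$. Since its second moment is bounded, this changes its mean by less than any power of $1/n$. By Hoeffding's inequality, on an overwhelming event,

$$\Big|\sum_A(H_A-EH_A)\Big|\le C\log n\Big(\sum_At_A^2\Big)^{1/2}\le Cn^{2\epsilon}\{(r/n)^{1/2}+\sigma^2\}.$$

For the mean, Mecke's formula (Last and Penrose (2017), Theorem 4.1) gives

$$\sum_AEH_A=E\int\big\{\varphi^{\widehat M+k_{x,y}}(x,y)-\varphi^{\widehat M}(x,y)\big\}\,dP(x,y).$$

Here $k_{x,y}$ is the contribution to (2) of an added point $(x,y)$, so that $|k_{x,y}|_\infty\le C\sigma^2$. When $\widehat M\in\mathcal N$, the function $g^{\widehat M}(\cdot,\beta')$ is admissible. Hence (13) and (8) bound the mean by $C\sigma^2$.

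A union bound over the grid shows that the supremum in the lemma is $O_P[n^{2\epsilon}\{(r/n)^{1/2}+\sigma^2\}]$. This is $o_P(n^{-2/3})$ by (C5). $\square$

**Proof of Theorem 2.1.** Let $\Psi_n(\beta)=P_n\psi^{\widehat M}_{\beta,\beta}$ be (3) or (5). Put $\iota=1$ for (3) and $\iota=0$ for (5), and let $\Delta=\widehat M-M$. On each branch, (12) gives

$$M_\beta(\theta_j^{\widehat M})=\partial_\beta V_j+\theta_{j\beta}\Delta_\theta+O(r^2),\qquad M_\theta(\theta_j^{\widehat M})\,\theta^{\widehat M}_{j\beta}=-\theta_{j\beta}\Delta_\theta+O(r^2).$$

The branches selected by $\widehat M$ and $M$ differ on a set of measure $O(r)$. With Lemma A.3 we obtain, uniformly on $\mathcal B$,

$$\Psi_n(\beta)=Q'(\beta)+(P_n-P)\psi^M_{\beta,\beta}+\iota\int w\,\theta_{0\beta}\Delta_\theta\,dx+R^{\widehat M}(\beta)+o_P(n^{-2/3}). \tag{14}$$

By (13) and (8), the class $\{\psi^M_{\beta,\beta'}\}$ has polynomial bracketing numbers and is continuous in $L_2(P)$. It is therefore Donsker. Thus $\|\Psi_n-Q'\|\le Cr$ on $\mathcal B$ with probability tending to one, and the estimator lies within $Cr$ of $\beta_0$.

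For $\|b\|\le Cr$, the second and third terms of (14) may be evaluated at $\beta_0$, with error $o_P(n^{-1/2})$. The integral then equals $P_n\zeta_h$, and $\mathcal A(\Delta)=P_n\xi_h$, where

$$\zeta_h=\int w\,\theta_{0\beta}\,K_h(X-x)\mathcal L_\theta\{Y,\beta_0,\theta_0(x)\}\,dx,\qquad\xi_h=\int_Swv\,K_h(X-z)D(z,Y)\,\lambda(dz).$$

By Lemma A.1, uniformly for $\|b\|\le Cr$,

$$\Psi_n(\beta)=\mathcal Gb+P_n(\psi^M_{\beta_0,\beta_0}+\iota\zeta_h+\xi_h)+o_P(n^{-1/2})+O_P(r^2/h).$$

The last term is absent if the score does not jump. As in Pakes and Pollard (1989), compare $\|\Psi_n\|$ at the estimator with its value at the zero of the affine part, which is also within $Cr$ of $\beta_0$. This gives, with the same remainders,

$$\widehat\beta-\beta_0=-\mathcal G^{-1}P_n(\psi^M_{\beta_0,\beta_0}+\iota\zeta_h+\xi_h)+o_P(n^{-1/2})+O_P(r^2/h). \tag{15}$$

We have $P\zeta_h=h^sB_0+o(h^s)$ and $P\xi_h=h^sB_S+o(h^s)$. Also $\zeta_h\to w\theta_{0\beta}\mathcal L_\theta$ boundedly and almost everywhere. In case (i), $\xi_h=0$, and the result follows from the central limit theorem.

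In case (ii), $r^2/h=o\{(nh)^{-1/2}\}$, because $s\ge2$ and $1/(2s+1)\le a<1/(2d+1)$. The function $D(\cdot,y)$ is Lipschitz and $\tau^2$ is continuous. Hence, uniformly for $z,z'\in S$,

$$E\{K_h(X-z)K_h(X-z')D(z,Y)D(z',Y)\}=h^{-d}\Big\{\tau^2(z)(K*K)\Big(\frac{z-z'}h\Big)+o(1)\Big\},$$

and the left side vanishes if $\|z-z'\|>2h$. The integral of $K*K$ over a hyperplane through the origin is $R_K$. Integrating over $S\times S$ therefore gives $hP\xi_h\xi_h^T\to\Sigma_S$. Since $\|\xi_h\|\le C/h$ and $nh\to\infty$, Lindeberg's condition holds. The other centered terms in (15) are $O_P(n^{-1/2})$, and (ii) follows. $\square$

**Proof of Theorem 2.2.** Let $\eta$ be small. Every $P'\in\mathcal P(\eta)$ then has non-degenerate branches and transversal ties, with common constants. By (10) and (11), the Hessian of its criterion (1) is uniformly negative definite on $\mathcal B$. Thus $\beta(P')$ is unique and interior.

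The bounds in Lemmas A.1–A.3 and the bracketing numbers depend only on these constants and the bounds in (C1) and (C2). Hence (15) holds uniformly over $\mathcal P(\eta)$, with $O_P(n^{-1/2})$ in place of $o_P(n^{-1/2})$. Its leading term has mean $O(h^s)$ and variance $O\{(nh)^{-1}\}$. This proves the upper bound.

For the lower bound, take $x_0\in S$ with $wv(x_0)\neq0$. Put

$$p_*(y)=\{D(x_0,y)-c_L\}\,I\{\Lambda(y)\le L\}\,p(x_0,y),$$

with $c_L$ chosen so that $\int p_*=0$. As $L\to\infty$, $\int D(x_0,\cdot)p_*\to\tau^2(x_0)>0$. Fix $L$ for which this integral is positive. By (C6), $|p_*(y)|\le Cp(x,y)$ on $O$.

Let $h=n^{-1/(2s+1)}$. Let $\chi\ge0$ be a smooth bump concentrated near $x_0$, and let $\chi_0$ be smooth and compactly supported, with $\chi_0(0)=1$. Define $P'$ by the density

$$p(x,y)+e_n(x)p_*(y),\qquad e_n(x)=c_1h^s\chi(x)\chi_0\{g(x)/h\}.$$

Then $\Delta=M_{P'}-M=e_n\int\mathcal Lp_*$. Since $g\in C^s$, the derivatives of $e_n$ up to order $s$ are $O(c_1)$. So $P'\in\mathcal P(\eta)$ for small $c_1$.

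The chi-squared divergence of $P'$ from $P$ is at most $C\int e_n^2\le Cc_1^2/n$. For small $c_1$, the laws of the two samples are within $1/2$ in total variation.

Apply Lemma A.1 with $r=h^s$, and note that $\int|\Delta|_x\,dx=O(h^{s+1})$. The gradient of (1) under $P'$ is $Q'(\beta)+R^{M+\Delta}(\beta)+O(h^{s+1})$. Its zero is therefore within $Ch^s$ of $\beta_0$, and

$$\beta(P')-\beta_0=-c_1h^s\,\mathcal G^{-1}\int_Swv\chi\Big\{\int D(z,\cdot)p_*\Big\}\lambda(dz)+o(h^s).$$

By continuity, the surface integral is non-zero when the support of $\chi$ is small. The two parameter values are thus a distance of order $h^s$ apart. Any test between the two laws has an error probability of at least $1/4$ under one of them, and the bound follows. $\square$

**Proof of Corollary 2.5.** With probability tending to one, $\|\widehat\beta_{BF}-\beta_0\|\le Cr$. The estimator of $\tau^2$ differs by $O(r+h)$ from the kernel average of the $D^2(X_i,Y_i)$, so it is uniformly consistent. By (10) and (11), $\widehat{\mathcal G}$ and $\widehat\Sigma_S$ are consistent. So is $\widehat\Sigma$, by (13) with $N=M$ and $\rho=Cr$.

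If the score does not jump, the estimate of $wv$ is $O(r)$ on the estimated surface. Then $h^{-1}\widehat\Sigma_S=O_P(r^2/h)=o_P(1)$ and $\widehat\Gamma\to\mathcal G^{-1}\Sigma\mathcal G^{-1}$ in probability. Otherwise $h\widehat\Gamma\to\mathcal G^{-1}\Sigma_S\mathcal G^{-1}$ in probability. Both claims now follow from Theorem 2.1. $\square$

## Appendix B. Proofs for Profiling

**Lemma B.1.** *If $\mathcal G$ is negative definite, $\mathbb T(\gamma)$ exists and is almost surely unique. It is almost surely non-zero if $\gamma\not\equiv0$.*

**Proof.** The process $\mathbb Z_\gamma$ is constant along the null space of $\gamma$. Maximize the quadratic along that space first. On the quotient we obtain a continuous self-similar Gaussian process with non-degenerate increments, plus a negative definite quadratic. Such a process tends to $-\infty$ and has a unique maximizer (Kim and Pollard (1990), Lemmas 2.5 and 2.6).

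On a line through zero on which $\gamma$ does not vanish, $\mathbb Z_\gamma$ is a multiple of Brownian motion. By the law of the iterated logarithm, zero is not the maximizer. $\square$

**Proof of Theorem 2.3.** Put $m_\beta=w(x)\mathcal L\{y,\beta,\theta_0(x,\beta)\}$. The difference $M(x,\beta,\widehat\theta)-M(x,\beta,\theta_0)$ is $O(r^2)$ where $\widehat M$ and $M$ select the same branch. It is $O(r)$ on the remaining set, which has measure $O(r)$. By Lemma A.3,

$$\sup_{\beta\in\mathcal B}|Q_n(\beta)-P_nm_\beta|=o_P(n^{-2/3}).$$

Thus $\widehat\beta_{PM}$ maximizes $P_nm_\beta$ to within $o_P(n^{-2/3})$. It is consistent, since $\{m_\beta\}$ is a Glivenko–Cantelli class.

By (13) and (8), the class $\{m_\beta-m_{\beta_0}:\|b\|\le\rho\}$ has an envelope of $L_2$ norm $O(\rho^{1/2})$. It is covered by $O(u^{-2q})$ brackets of size $u\rho^{1/2}$, for $0<u\le1$. Its empirical process therefore has expected supremum $O(\rho^{1/2})$. Since $Q(\beta)-Q(\beta_0)\le-c\|b\|^2$, we obtain $\widehat\beta_{PM}-\beta_0=O_P(n^{-1/3})$; see Theorems 2.14.2 and 3.2.5 of van der Vaart and Wellner (1996).

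By (7), the zero of $g(\cdot,\beta_0+\rho t)$ on the flow line through $z$ is $-\rho v(z)^Tt+O(\rho^2)$. Hence, as $\rho\to0$ and uniformly for bounded $t$ and $t'$,

$$\rho^{-1}P(m_{\beta_0+\rho t}-m_{\beta_0+\rho t'})^2\to\gamma_1(t-t').$$

The functions are bounded, so Lindeberg's condition holds. The bracketing central limit theorem (their Theorem 2.11.23) shows that $n^{2/3}P_n(m_{\beta_0+n^{-1/3}t}-m_{\beta_0})$ converges weakly on compact sets to $\mathbb Z_{\gamma_1}(t)+t^T\mathcal Gt/2$. Lemma B.1 and the argmax theorem (their Theorem 3.2.2) complete the proof. $\square$

For the rest of this appendix, assume the conditions of Theorem 2.4. Put $\delta=n^{-1/2}h^{-d/6}$ and $b_n=n^{-1/3}\log n$. Then $r=O(\sigma\log n)$ and

$$n\delta^3=\sigma,\qquad\delta/\sigma=h^{d/3},\qquad n\delta^2=h^{-d/3}.$$

By Theorem 2.3, it suffices to consider $\|b\|\le b_n$.

The observations that determine the limit lie in a slab of width about $\sigma\delta$. A single observation can move this slab by about $\sigma^2$, which is more than its width. We remove this dependence by conditioning on everything except the fine positions of the covariates.

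Partition $\mathbb R^d$ into cubes of side

$$\ell=n^{3\epsilon}\sigma\delta h^{1-d},\qquad\text{and put}\qquad\kappa=\ell r/h.$$

Since $a<3/(11d)$, for small $\epsilon$ we have

$$1/n\ll\ell\ll n^{-1/2},\qquad\kappa/\delta^2=O(n^{3\epsilon-1/2}h^{-11d/6}\log n)\to0. \tag{16}$$

Let $\Pi$ denote conditional expectation given $Y$ and the cube containing $X$. Let $\mathcal C$ be generated by these variables for all $n$ observations, and put $\widetilde M=E(\widehat M|\mathcal C)$. Given $\mathcal C$, the observations are independent.

The difference $\widehat M-\widetilde M$ is an average of independent centered terms. They are bounded by $C\ell h^{-d-1}$ and vanish unless $\|X_i-x\|\le2h$. The proof of Lemma A.2 therefore shows that, on an overwhelming event,

$$\widetilde M\in\mathcal N,\qquad|\widehat M-\widetilde M|_\infty\le\kappa. \tag{17}$$

For $N\in\mathcal N$, let $p_b^N(x)$ be the second-order Taylor polynomial in $b$ of $g^N(x,\beta_0+b)$. Let $\mathcal D$ be the family of functions

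$$p_b^N+c_1\|v^N\|+c_2,\qquad N\in\mathcal N,\quad\|b\|,|c_1|,|c_2|\le b_n.$$

They are admissible, and their zeros lie within $O(b_n)=o(h)$ of $S$.

A *slab function* is the product of $1$, $wD$ or $w^2D^2$ with either $I(G>0)-I(G'>0)$ or its absolute value, where $G,G'\in\mathcal D$. It has *width* $\rho$ if it vanishes outside $\{|G''|\le\rho\}$ for some admissible $G''$.

We multiply every slab function by $I\{\Lambda(y)\le1/\ell\}$ without changing notation. By (C6) and (16), this alters its expectation by $o(1/n)$. With probability tending to one, it alters no sample average.

**Lemma B.2.** *On an overwhelming event, every slab function $\varphi$ of width $\rho\ge1/n$ satisfies*

$$\Pi|\varphi|\le C\rho/\ell,\qquad|(P_n-P)\Pi\varphi|\le C\rho\,n^{-\epsilon}\delta/\sigma.$$

**Proof.** If $\Lambda(y)\le1/\ell$, the conditional density of $X$ in its cube is at most $C\ell^{-d}$. The first bound now follows from (8). Also $P|\varphi|\le C\rho$, so $P(\Pi\varphi)^2\le C\rho^2/\ell$.

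Only $O(h^{1-d})$ cubes of side $h$ meet the region in which the signs of members of $\mathcal D$ can differ. By Lemma A.2, on that region $\mathcal D$ has a $Cn^{-3}$-net with log cardinality at most $H=Cn^\epsilon h^{1-d}$. By (8), replacing $G$ and $G'$ by members of the net changes $\Pi\varphi$ by at most $Cn^{-3}/\ell\le Cn^{-2}$.

Bernstein's inequality over the net gives

$$|(P_n-P)\Pi\varphi|\le C\rho\{H/(n\ell)\}^{1/2}+C\rho H/(n\ell)+Cn^{-2}.$$

Since $H/(n\ell)=Cn^{-2\epsilon}(\delta/\sigma)^2$, the result follows. $\square$

Write $p_b=p_b^{\widetilde M}$ and $\widetilde v=v^{\widetilde M}$, and define

$$\varphi_b=wD\{I(p_b>0)-I(p_0>0)\},\qquad Z_n(b)=P_n(\varphi_b-\Pi\varphi_b).$$

The function $\varphi_b$ is determined by $\mathcal C$. Given $\mathcal C$, $Z_n(b)$ is therefore a sum of independent centered variables.

**Lemma B.3.** *Uniformly for $\|b\|\le b_n$,*

$$Q_n(\beta_0+b)-Q_n(\beta_0)=b^T\mathcal Gb/2+Z_n(b)+o_P(\delta^2+\|b\|^2).$$

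**Proof.** First keep every observation on the branch of $\widehat M$ selected at $\beta_0$. The resulting criterion is smooth in $\beta$. Its gradient is $P_n\psi^{\widehat M}_{\beta,\beta_0}$ with $\psi=\mathcal L_\beta+\mathcal L_\theta\theta_\beta$. As in (14), this gradient equals

$$\mathcal Gb+\int w\,v(x,\beta)\big[I\{g^{\widehat M}(x)>0\}-I\{g(x)>0\}\big]dx+O_P(n^{-1/2}+\|b\|^2),$$

because the surface term in (6) is zero. The integral is $O(r^2+r\|b\|)$, since $\|v(x,\beta)\|\le C\{|g(x)|+\|b\|\}$. The increment of this criterion is thus $b^T\mathcal Gb/2+o_P(\delta\|b\|+\|b\|^2)$.

The observations that change branch contribute

$$J_n(b)=P_n\Big(w\widehat D_b\big[I\{g^{\widehat M}(\cdot,\beta)>0\}-I\{g^{\widehat M}(\cdot,\beta_0)>0\}\big]\Big),$$

where $\widehat D_b=D+O(r+\|b\|)$ is the difference of $\mathcal L$ between the two estimated branches.

By Lemma B.2 and (8), $P_n\Pi I(|p_b|\le\rho)\le C\rho$ for $1/n\le\rho\le b_n$. Apply Bernstein's inequality conditionally on $\mathcal C$, on a grid of values of $(b,\rho)$ of mesh $1/n$. With probability tending to one, for all $\|b\|\le b_n$ and $0\le\rho\le b_n/2$,

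$$P_nI(|p_b|\le\rho)\le C(\rho+n^{-1}\log^2n). \tag{18}$$

By (17), $|g^{\widehat M}(\cdot,\beta)-p_b|\le C(\kappa+\|b\|^3)$. By (16) and (18), we may replace the two indicators in $J_n(b)$ by $I(p_b>0)$ and $I(p_0>0)$, with error $o_P(\delta^2+\|b\|^2)$.

These indicators differ only where $|p_0|\le\|\widetilde v\|\|b\|+C\|b\|^2$. Since $\|\widetilde v\|\le C(r+|p_0|)$, this forces

$$|p_0|\le\rho_b:=C(r\|b\|+\|b\|^2)+1/n.$$

By (18), replacing $\widehat D_b$ by $D$ costs $O_P\{(r+\|b\|)(\rho_b+n^{-1}\log^2n)\}$. As $r^2=o(\delta)$, we obtain $J_n(b)=P_n\varphi_b+o_P(\delta^2+\|b\|^2)$.

Finally, write

$$P_n\varphi_b=Z_n(b)+(P_n-P)\Pi\varphi_b+P\varphi_b.$$

The second term is $O(\rho_bn^{-\epsilon}\delta/\sigma)$ by Lemma B.2. The third is $O(r\rho_b)+o(1/n)$, because $fE(D|X=x)=g(x)=O(r)$ on the slab. Both are $o(\delta^2+\|b\|^2)$. $\square$

Define the random seminorm

$$\widehat\gamma(t)=\sigma^{-1}\int_Sw^2\tau^2|\widehat W^Tt|\,d\lambda.$$

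Let $F_\rho=CI(|p_0|\le\rho\|\widetilde v\|+C\rho^2)$, which is an envelope of $\{\varphi_b:\|b\|\le\rho\}$.

**Lemma B.4.** *The seminorm $\widehat\gamma$ converges in law to $\gamma_2$, uniformly on compact sets. Uniformly for bounded $t$ and $t'$,*

$$\delta^{-4}\,\mathrm{var}\{Z_n(\delta t)-Z_n(\delta t')\,|\,\mathcal C\}=\widehat\gamma(t-t')+o_P(1). \tag{19}$$

*Moreover, $P_n\Pi F_\rho^2=O_P(\sigma\rho+\rho^2)$ uniformly for $\delta\le\rho\le b_n$.*

**Proof.** The vectors $\widehat W(z)/\sigma$ have uniformly bounded fourth moments, so $\int_S\|\widehat W\|d\lambda=O_P(\sigma)$. By (C6) and Scheffé's lemma, the conditional law of $Y$ is continuous in $x$ in total variation. At distinct points, Lindeberg's theorem therefore gives joint convergence of these vectors to independent vectors $\Xi(z)$. This proves the first claim for $d=1$.

For $d\ge2$ the diagonal of $S\times S$ is null. By dominated convergence, $E\widehat\gamma(t)\to\gamma_2(t)$ and $E\widehat\gamma^2(t)\to\gamma_2^2(t)$. The convergence is uniform on compact sets because the Lipschitz constant of $\widehat\gamma$ is $O_P(1)$.

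Let $u_b(z)$ be the zero of $p_b$ on the flow line through $z$. By (7), (12) and (17),

$$u_0(z)=-P_n\{K_h(X-z)D(z,Y)\}+O(r^2/h),$$

$$\widetilde v(z)=P_n\{K_h(X-z)D_\beta(z,Y)\}+O(r^2/h).$$

Also $v\{\Phi(z,u)\}=u\dot v(z)+O(u^2)$, and $\widetilde v-v$ has Lipschitz constant $O(r/h)$. It follows that

$$\widetilde v[\Phi\{z,u_0(z)\}]=\widehat W(z)+O(r^2/h)=\widehat W(z)+o(\sigma). \tag{20}$$

The slope of $p_{\delta t}$ along the flow is $1+O(r/h)$, and $\delta=o(\sigma)$. Hence, uniformly in $z$ and bounded $t$,

$$u_{\delta t}(z)-u_0(z)=-\delta\widehat W(z)^Tt+o(\sigma\delta).$$

Put $\varphi=\varphi_{\delta t}-\varphi_{\delta t'}$. Integration along the flow lines gives $P\varphi^2=\sigma\delta\{\widehat\gamma(t-t')+o_P(1)\}$.

The conditional variance in (19) is $n^{-1}\{P_n\Pi\varphi^2-P_n(\Pi\varphi)^2\}$. Both $\varphi$ and $\varphi^2$ are slab functions of width $O(r\delta)$. Lemma B.2 gives

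$$P_n\Pi\varphi^2=P\varphi^2+o(\sigma\delta),\qquad P_n(\Pi\varphi)^2\le C(r\delta)^2/\ell=o(\sigma\delta).$$

Since $\sigma\delta/n=\delta^4$, (19) follows.

By (20), the support of $F_\rho$ meets the flow line through $z$ in a set of length at most $C\{\rho\|\widehat W(z)\|+\rho\sigma+\rho^2\}$. So $PF_\rho^2=O_P(\sigma\rho+\rho^2)$. Lemma B.2, with width $O(r\rho+\rho^2)$, transfers this bound to $P_n\Pi F_\rho^2$. $\square$

**Proof of Theorem 2.4.** We use two results of Pollard (1990, Sections 7 and 10). Let $\mathbb S(t)$ be a centered sum of functions from a VC class with envelope $F$, evaluated at independent observations that need not be identically distributed.

(a) $E\sup_t|\mathbb S(t)|\le C(\sum_iEF_i^2)^{1/2}$, where $C$ depends only on the VC index.

(b) Consider a sequence of such processes on a ball, with bounded VC index and $\mathbb S(0)=0$. Suppose that $\sup F\to0$, that $\sum_iEF_i^2=O(1)$, and that $\mathrm{var}\{\mathbb S(t)-\mathbb S(t')\}\to\gamma(t-t')$ uniformly. Then $\mathbb S$ converges weakly to $\mathbb Z_\gamma$.

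Given $\mathcal C$, the functions $p_b$ lie in a vector space whose dimension depends only on $q$. Hence $\{\varphi_b\}$ is a VC class of bounded index. By (a) and Lemma B.4, uniformly for $\delta\le\rho\le b_n$,

$$\rho^{-2}E\Big\{\sup_{\|b\|\le\rho}|Z_n(b)|\;\Big|\;\mathcal C\Big\}=O_P(1)\{(\delta/\rho)^{3/2}+n^{-1/2}/\rho\}.$$

Suppose that $\rho/2<\|\widehat\beta_{PM}-\beta_0\|\le\rho$ with $\delta\le\rho\le b_n$. By Lemma B.3, outside a single event of vanishing probability, the supremum above is then at least $c\rho^2$. Apply Markov's inequality conditionally and sum over dyadic $\rho\ge L\delta$. The sum is $O_P(1)/L$, so $\widehat\beta_{PM}-\beta_0=O_P(\delta)$.

The summands of $\delta^{-2}Z_n(\delta t)$ are bounded by $C/(n\delta^2)=Ch^{d/3}\to0$. Lemma B.4 verifies the other conditions of (b), conditionally on $\mathcal C$. For $d\ge2$ this gives weak convergence to $\mathbb Z_{\gamma_2}$ on compact sets. For $d=1$ the conditional variance functions converge in law. We apply (b) along an almost sure representation of that convergence, and obtain the mixture $\mathbb Z_{\gamma_2}$.

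By Lemma B.3, $\delta^{-2}\{Q_n(\beta_0+\delta t)-Q_n(\beta_0)\}$ converges weakly on compact sets to $\mathbb Z_{\gamma_2}(t)+t^T\mathcal Gt/2$. The argmax theorem and Lemma B.1 give the stated limit. If $w\Omega\ne0$ somewhere on $S$, then $\gamma_2\not\equiv0$ almost surely, so $\mathbb T(\gamma_2)\ne0$ almost surely. Since $n^{1/2}\delta\to\infty$, the last assertion follows. $\square$
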